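\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{bm,amsmath,amsthm}
\usepackage[round]{natbib}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}

\begin{document}

\title{\bf A short proof of the sharp variance bound for $2^K$ factorial designs with binary outcomes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For $2^K$ factorial designs with binary outcomes, \citet{Lu:2K} improved the Neymanian variance estimator through a lower bound on the variance of the individual factorial effects. In this note we obtain the bound, its equality condition and its sharpness from one step, the exchange of two potential outcomes. The argument gives the exact minimum variance for all marginal distributions. It also shows that the original claims of sharpness and equality need a correction when the average effect exceeds $2^{-(K-1)}$ in absolute value.
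\end{abstract}

\section{Introduction}
\label{sec:intro}

Factorial designs let an investigator study several treatments in one experiment, and in medical and social applications the response is often binary. \citet{Dasgupta:2015} developed randomization-based inference for such designs using potential outcomes \citep{Neyman:1923, Rubin:1974}. The sampling variance of an estimated factorial effect involves the variance of the individual effects, which is not identifiable because each unit reveals only one outcome. The Neymanian variance estimator drops this term, and is conservative as a result.

Partial identification recovers some of the loss by bounding the missing term using the marginal distributions. For two treatments, see \citet{Robins:1988}, \citet{Aronow:2014} and \citet{Ding:2016}. For more treatments, \citet{Gao:2024} expressed the sharp bound as the value of a multi-marginal optimal transport problem. For binary outcomes, \citet{Lu:22} gave an explicit bound in $2^2$ designs, and \citet{Lu:2K} extended it to $2^K$ designs. The latter proof, the only one we know for general $K$, expands the variance in pairwise joint counts, groups the counts by sign, and converts them back into unit-level quantities. It does not show that the bound can be attained for prescribed marginals.

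We argue instead from a single observation. If the effects of two units are more than one step apart, exchanging one of their potential outcomes reduces the variance and preserves the marginals. This determines the minimum and all the minimizers. Lu's inequality follows in every case. The accompanying claims of sharpness and equality are not always true, and we prove them in exactly the cases where they are.

The exchange is a classical device. It appears in proofs of the Gale--Ryser theorem \citep{Ryser:1957, Krause:1996}, and related steps are used by \citet{Puccetti:2012} and \citet{Gao:2024}. It is also known in risk theory that the least variable sum of Bernoulli variables with given means is supported on two consecutive integers \citep[see][]{Bernard:2017, Fontana:2024}. Theorem \ref{thm:minimum} below is a signed, finite-population form of that fact. Our contribution is the resulting short proof and correction of Lu's theorem. The proof does not invoke any of the cited results.

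Section \ref{sec:review} sets up the notation and states Lu's theorem. Section \ref{sec:theory} contains the proof, an example and the corresponding variance estimator. Section \ref{sec:conclusion} closes with some remarks.

\section{Neymanian inference with binary outcomes}
\label{sec:review}

\subsection{Factorial designs}

With $K \ge 1$ factors there are $J = 2^K$ treatment combinations $\bm z_1, \ldots, \bm z_J$, the elements of $\{-1,1\}^K$ in lexicographic order. Each non-empty set of factors defines a contrast $\bm h_l = (h_{1l}, \ldots, h_{Jl})'$, where $h_{jl}$ is the product of the levels of those factors in $\bm z_j$. For instance, when $K=2$ the first factor has contrast $\bm h_1 = (-1,-1,1,1)'$. We fix $l \in \{1, \ldots, J-1\}$ throughout and write
\[
c = 2^{-(K-1)}.
\]

\subsection{Potential outcomes and factorial effects}

There are $N \ge 2$ units, and unit $i$ has potential outcome $Y_i(\bm z_j) \in \{0,1\}$ under $\bm z_j$. These outcomes form an $N \times J$ \emph{table} with rows $\bm Y_1, \ldots, \bm Y_N$. Its \emph{marginals} are the column sums $N_j = \sum_i Y_i(\bm z_j)$, and we put $p_j = N_j/N$. Let
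\[
d_i = \sum_{j=1}^J h_{jl} Y_i(\bm z_j),
\qquad
\bar d = \frac1N \sum_{i=1}^N d_i = \sum_{j=1}^J h_{jl} p_j .
\]
Each $d_i$ is an integer, and $\bar d$ depends only on the marginals. The individual and population factorial effects are $\tau_{il} = c d_i$ and $\bar\tau_l = c \bar d$. The variance of the individual effects is
\begin{equation}
\label{eq:S2}
S^2(\bar\tau_l)
= \frac{1}{N-1} \sum_{i=1}^N (\tau_{il} - \bar\tau_l)^2
= \frac{c^2}{N-1} \sum_{i=1}^N (d_i - \bar d)^2 .
\end{equation}

\subsection{Neymanian inference}

A completely randomized experiment assigns $n_j \ge 2$ units to $\bm z_j$, where $\sum_j n_j = N$. Let $\hat p_j$ be the observed proportion of ones in that group. \citet{Dasgupta:2015} showed that $\hat{\bar\tau}_l = c \sum_j h_{jl} \hat p_j$ is unbiased for $\bar\tau_l$, with
\[
\mathrm{Var}(\hat{\bar\tau}_l)
= \frac{c^2 N}{N-1} \sum_{j=1}^J \frac{p_j(1-p_j)}{n_j} - \frac{S^2(\bar\tau_l)}{N}.
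\]
The Neymanian estimator $\widehat{\mathrm{Var}}_{\mathrm{Ney}}(\hat{\bar\tau}_l) = c^2 \sum_j \hat p_j (1-\hat p_j)/(n_j-1)$ is unbiased for the first term, so it has bias $S^2(\bar\tau_l)/N$.

Theorem 1 of \citet{Lu:2K} makes three assertions about this quantity. The first is that
\begin{equation}
\label{eq:lu}
S^2(\bar\tau_l) \ge \frac{N}{N-1} \max\{ c|\bar\tau_l| - \bar\tau_l^2,\, 0 \}.
\end{equation}
The second is that \eqref{eq:lu} is \emph{sharp}: its right side is the minimum of $S^2(\bar\tau_l)$ over all tables with the given marginals. The third is that equality holds in \eqref{eq:lu} exactly when
\begin{equation}
\label{eq:mono}
\tau_{il} \in \{0, -c\} \text{ for all } i,
\qquad \text{or} \qquad
\tau_{il} \in \{0, c\} \text{ for all } i .
\end{equation}

\section{The sharp bound and the variance estimator}
\label{sec:theory}

Call a table \emph{level} if $|d_a - d_b| \le 1$ for all units $a$ and $b$. We need one lemma.

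\begin{lemma}
\label{lemma:exchange}
A table that minimizes $S^2(\bar\tau_l)$ for its marginals is level.
\end{lemma}

\begin{proof}
Suppose that
\[
d_a - d_b = \sum_{j=1}^J h_{jl} \{ Y_a(\bm z_j) - Y_b(\bm z_j) \} \ge 2 .
\]
Every summand is $-1$, $0$ or $1$, so the summand for some $j$ equals $1$. Exchange $Y_a(\bm z_j)$ and $Y_b(\bm z_j)$. This preserves the marginals, lowers $d_a$ by one and raises $d_b$ by one. Hence $\sum_i (d_i - \bar d)^2$ decreases by $2(d_a - d_b - 1) > 0$, contradicting minimality.
\end{proof}

All level tables with the same marginals have the same variance, which gives the main result.

\begin{theorem}
\label{thm:minimum}
Fix any marginals, and let $\theta = \bar d - \lfloor \bar d \rfloor$. Over all tables with these marginals,
\begin{equation}
\label{eq:minimum}
\min S^2(\bar\tau_l) = \frac{N}{N-1}\, c^2\, \theta(1-\theta),
\end{equation}
and the minimizers are exactly the level tables.
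\end{theorem}

\begin{proof}
In a level table let $m = \min_i d_i$. The numbers $d_i - m$ are zeros and ones, and are not all ones. Their mean $\bar d - m$ therefore lies in $[0,1)$ and equals $\theta$. Thus $\sum_i (d_i - \bar d)^2 = N\theta(1-\theta)$, and by \eqref{eq:S2} every level table has the variance on the right of \eqref{eq:minimum}. There are finitely many tables, so a minimizer exists, and it is level by Lemma \ref{lemma:exchange}. Both claims follow.
\end{proof}

Lu's theorem can now be read off, together with the necessary correction.

\begin{corollary}
\label{cor:lu}
Inequality \eqref{eq:lu} holds for every table. Moreover:
\begin{enumerate}
\item[(a)] If $|\bar\tau_l| \le c$, it is sharp, and equality holds if and only if \eqref{eq:mono} holds.
\item[(b)] If $|\bar\tau_l| > c$, it is sharp if and only if $\bar\tau_l/c$ is an integer, and equality holds if and only if all the $\tau_{il}$ are equal.
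\end{enumerate}
\end{corollary}

\begin{proof}
(a) Here $|\bar d| \le 1$, so $\theta$ is $|\bar d|$ or $1 - |\bar d|$. Hence $c|\bar\tau_l| - \bar\tau_l^2 = c^2\theta(1-\theta) \ge 0$, and the right sides of \eqref{eq:lu} and \eqref{eq:minimum} agree. Integers with mean in $[-1,1]$ differ pairwise by at most one exactly when they all lie in $\{-1,0\}$ or all lie in $\{0,1\}$. So being level is condition \eqref{eq:mono}.

(b) Here the right side of \eqref{eq:lu} is zero. The variance $S^2(\bar\tau_l)$ is non-negative and vanishes exactly when the $\tau_{il}$ are equal. By \eqref{eq:minimum}, the marginals allow this exactly when $\theta = 0$.
\end{proof}

If sharpness is not required, one line suffices. Since each $\tau_{il}$ is an integer multiple of $c$,
\begin{equation}
\label{eq:line}
\sum_{i=1}^N \tau_{il}^2 \;\ge\; c \sum_{i=1}^N |\tau_{il}| \;\ge\; cN|\bar\tau_l| .
\end{equation}
Subtracting $N\bar\tau_l^2$, dividing by $N-1$ and using $S^2(\bar\tau_l) \ge 0$ gives \eqref{eq:lu}. The first step in \eqref{eq:line} is an equality exactly when every $|\tau_{il}|$ is $0$ or $c$, and the second exactly when no two effects have opposite signs. Together these conditions are \eqref{eq:mono}. The integer inequality $x^2 \ge \pm x$ used here also underlies Lemma 2 of \citet{Lu:2K}; applying it directly makes the joint counts unnecessary.

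When $K=1$ we always have $|\bar\tau_l| \le c = 1$, so part (a) applies and recovers the bound of \citet{Ding:2016}. When $K \ge 2$, part (b) can occur. Condition \eqref{eq:mono} is then impossible, and exactly one of the three original assertions fails. If $\bar\tau_l/c$ is an integer, the bound is attained without \eqref{eq:mono}. Otherwise the bound is never attained, so it is not sharp and the equality criterion holds vacuously. The next example shows both situations.

\begin{example}
Take $K=2$, $N=8$ and $\bm h_1 = (-1,-1,1,1)'$, so that $c = 1/2$.
\begin{itemize}
\item Case 1: Let $\bm Y_i = (0,0,1,1)$ for every unit. Then every $\tau_{i1}$ equals $1$. Both sides of \eqref{eq:lu} are zero, although \eqref{eq:mono} fails.

\item Case 2: Let the marginals be $(0,0,4,8)$. Every compatible table has four rows $(0,0,1,1)$ and four rows $(0,0,0,1)$, with effects $1$ and $1/2$ respectively. Thus $\bar\tau_1 = 3/4$ and $S^2(\bar\tau_1) = 1/14$. This is the value in \eqref{eq:minimum}, whereas the right side of \eqref{eq:lu} is zero.
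\end{itemize}
Because $K=2$, the example also applies to Theorem 1 of \citet{Lu:22}.
\end{example}

Let $\hat\theta = \hat{\bar\tau}_l/c - \lfloor \hat{\bar\tau}_l/c \rfloor$. Substituting it into \eqref{eq:minimum} gives the variance estimator
\[
\widehat{\mathrm{Var}}_{\mathrm{Ney}}(\hat{\bar\tau}_l) - \frac{c^2}{N-1}\, \hat\theta (1 - \hat\theta).
\]
It equals the improved estimator of \citet{Lu:2K} when $|\hat{\bar\tau}_l| \le c$. Outside this range Lu's estimator makes no correction, and the one above is strictly smaller unless $\hat\theta = 0$. The correction is a plug-in estimate, and we make no claim that the result is conservative in finite samples.

\section{Concluding remarks}
\label{sec:conclusion}

For given marginals, the individual factorial effects have least variance exactly when they lie within one step $2^{-(K-1)}$ of each other. One exchange proves this for every $K$, with no need to describe the joint distribution of the potential outcomes.

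The proof uses the design only through the fact that each summand in Lemma \ref{lemma:exchange} is $-1$, $0$ or $1$. It therefore applies unchanged to any number of treatments and any contrast with coefficients in $\{-1,0,1\}$. With unequal weights or non-binary outcomes an exchange can overshoot, and the argument no longer identifies the minimum. It would be useful to know in which of those settings the transport problem of \citet{Gao:2024} still has a closed-form solution.

\end{document}
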